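\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{The Cost of Short Records in Robust Data-Driven Control of\\
Linear Parameter-Varying Systems With Bounded Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-trajectory fundamental lemmas allow many short records to replace one long
record. We determine what this replacement costs when the state of a linear
parameter-varying (LPV) plant is measured with bounded noise and guarantees must
hold for every data-consistent plant. We assume bounded signals, no process
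noise, and independent noise entries whose densities are bounded above and below
on a known interval. For every periodic schedule and almost every plant of order
$n$, certifying the parameters to accuracy $r$ from records of length
$b\log(1/r)$ takes $r^{-\kappa(b)+o(1)}$ measurements. The exponent $\kappa(b)$
is the value of an explicit linear program in the Floquet exponents. It decreases
from $n+1$ to $1$, and it equals $1$ exactly when $b$ is at least the sum of the
slowest stable and the slowest unstable time constants. The lower bound holds for
arbitrary inputs. The upper bound requires persistent excitation at instants
whose measurements are not fed back. Both follow from a nonasymptotic theorem for
general schedules under a regularity condition. The bounds transfer to any robust
control objective through its robustness margin, and the optimal exponent is
attained by linear programs that supply the tightening of a tube-based predictive
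controller.
\end{abstract}

\section{Introduction}\label{sec:intro}
A controller designed from noisy data can promise constraint satisfaction for all
admissible noise only if it works for every plant that could have produced those
data~\cite{informativity}. The size of this set of plants therefore limits all
robust data-driven methods, whether or not they identify a model. In tube-based
predictive control~\cite{mayne}, it decides how much tightening must be added to
that of a model-based design.

Direct predictive schemes~\cite{coulson,berberich} rest on Willems' fundamental
lemma~\cite{willems}, which has been extended to several
records~\cite{multiple} and to linear parameter-varying (LPV)
systems~\cite{verhoek}. Wang and Angeli~\cite{source} combine the two extensions
and, building on~\cite{lti}, construct a tube-based LPV controller from noisy
records no longer than the prediction horizon. They report diminishing returns as
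records are added and leave the reduction of conservatism open. In related work,
they point out that one-step residual bounds discard the coupling between
neighboring samples~\cite[Remark~4]{rpi}. These observations raise the question
of how much conservatism is due to the method and how much is inherent in short
records. A rank condition cannot answer it, because it does not reflect that each
noisy record has its own unknown initial state.

With exact regressors and additive bounded noise, the convergence of the
consistency set is well understood~\cite{bai,akcay}. For process noise in a box,
its diameter after $N$ measurements is of order $1/N$, up to
logarithms~\cite{li,zeng}; recent extensions treat bilinear and analytic
systems~\cite{yi,musavi}. Measurement noise makes the set nonconvex, and work on
this case has concentrated on outer approximations and controller
synthesis~\cite{casini,lauricella,miller,bisoffi}. The tradeoff between the
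number and the length of records has been analyzed for least
squares~\cite{tu}. Peregudin and Dinh~\cite{peregudin} relate the duration of a
single experiment from a known initial state to the adversarial error it
tolerates. For hyperbolic maps, Lalley~\cite{lalley} showed that bounded
observation noise can be removed using long orbit segments. We are not aware of a
result that determines how the consistency set depends on record length.

This paper gives such a result for the plant and measurement model
of~\cite{source}, with noise confined to a box. Certificates must be valid for
every admissible noise sequence. Their size is evaluated when the noise that
actually occurs is random, with independent entries and densities bounded above
and below. The mechanism is that a wrong model can adjust the $n$ entries of the
initial state to hide its error. Generically it is refuted only when $n+1$ noise
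entries of one record are close to their bounds. Growth and decay of the free
responses determine how close each of them must be.

There are three contributions. First, we assign to each record an explicit
information value at accuracy $r$, computed from its schedule. Under a regularity
condition, the sum of these values decides whether the consistency set contains,
or is contained in, the ball of radius $r$ about the true plant
(Theorem~\ref{thm:main}). The two bounds match up to a factor polynomial in the
record length and the regularity constant. Only the second needs an excitation
assumption. Second, we prove regularity for almost every plant under each
periodic schedule, and for an open set of plants under all schedules. In the
periodic case this gives the exact exponent $\kappa(b)$ of the sample complexity
for records of length $b\log(1/r)$, with a sharp threshold $b^\ast$
(Theorem~\ref{thm:law}). Under an exponential dichotomy and without genericity,
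each restart costs at most $b^\ast\log(1/r)+O(1)$ measurements
(Theorem~\ref{thm:long}). Third, we transfer the bounds to arbitrary robust
control objectives, and obtain a tube-based controller whose tube and feasible
set are within $O(r)$ of those of a given model-based design.

Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:law} proves the
record-length law, and Section~\ref{sec:control} applies it to control.
Section~\ref{sec:example} evaluates it for the oscillator of~\cite{source}, and
Section~\ref{sec:conclusion} discusses its scope. The genericity proof is in the
appendix.

\section{Preliminaries}\label{sec:prelim}
After fixing notation, we describe the experiment in
Section~\ref{sec:setup} and the set of plants that it leaves unfalsified in
Section~\ref{sec:sets}.

\subsection{Notation}
We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm, and
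$\mathbb B(\Theta,r)$ for the closed ball in this norm. The symbols $\oplus$,
$\ominus$, and $\otimes$ denote the Minkowski sum, Pontryagin difference, and
Kronecker product. We set $(x)_+:=\max\{x,0\}$ and $\sgn0:=1$. A \emph{sample} is
a pair $\alpha=(t,k)$ of an instant and a coordinate, and $e_\alpha$ is the $k$th
entry of $e_t$. The positive constants $c,C$ may change from line to line. They
depend only on the dimensions and on the quantities
$R,\epsilon,\underline f,\bar f,Z,\ell,\sigma,\bar\mu$ introduced below, unless
stated otherwise.

\subsection{Problem Setup}\label{sec:setup}
The plant has state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^{n_u}$, and a
scheduling signal $p_t$ in a compact set $\mathbb P\subseteq[-1,1]^{n_p}$. With
$\zeta(u,p,x):=\operatorname{col}(u,x,p\otimes u,p\otimes x)\in\mathbb R^{n_\zeta}$,
it reads
\begin{equation}\label{eq:plant}
x_{t+1}=\Theta^\ast\zeta(u_t,p_t,x_t),\qquad
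\hat x_t=x_t+w_t,\qquad w_t\in\mathcal W:=[-\epsilon,\epsilon]^n .
\end{equation}
Each $\Theta\in\mathbb R^{n\times n_\zeta}$ defines matrices affine in $p$ by
$\Theta\zeta(u,p,x)=A_\Theta(p)x+B_\Theta(p)u$, and $\|A_\Theta(p)\|\le\|\Theta\|$.
Let $n_\theta:=nn_\zeta$. The noise level $\epsilon>0$ and a bound
$R\ge\|\Theta^\ast\|+1$ are known, and neither needs to be small.

The data are $q$ records of $(u,p,\hat x)$. Record $i$ covers the instants
$0,\ldots,T_i-1$, where $T_i\ge2$. Its schedule is deterministic and its initial
state is unknown. We put $N:=\sum_iT_i$ and $T:=\max_iT_i$. Within a record we
omit $i$ and write
\[
A_t:=A_{\Theta^\ast}(p_t),\qquad \zeta_t:=\zeta(u_t,p_t,x_t),\qquad
(\mathcal Le)_t:=e_{t+1}-A_te_t .
\]
A solution of $\mathcal L\xi=0$ is a \emph{free response}.

\begin{assum}\label{as:noise}
All noise entries are independent, with densities between $\underline f>0$ and
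$\bar f<\infty$ on $[-\epsilon,\epsilon]$. In every record, $\|\zeta_t\|\le Z$.
\end{assum}

Our lower bounds on the amount of data allow the inputs to depend on the noise in
any way. The upper bounds use the following condition.

\begin{assum}\label{as:excite}
Each record has a fixed set of \emph{held-out} instants, and the noise at all
these instants is jointly independent of the family of all regressors $\zeta_t$.
There are $\sigma>0$ and an integer $\ell\le\min_iT_i$ such that, for every
$D\in\mathbb R^{n\times n_\zeta}$, any $\ell$ consecutive instants of a record
include held-out instants $t,t+1$ with $\|D\zeta_t\|\ge\sigma\|D\|$.
\end{assum}

\begin{rem}
In open loop all instants are held out, and Assumption~\ref{as:excite} is uniform
persistency of excitation. An unstable plant may be run under any feedback that
keeps it bounded and ignores the held-out measurements. Some restriction on
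feedback is needed. If $x_{t+1}=3x_t+u_t$ and $u_t=-3\hat x_t+v_t$ with
$|v_t|\le\epsilon$, then the plant $x_{t+1}=6x_t+2u_t$ explains every record,
using the admissible noise defined backward by
$6w'_t=w'_{t+1}-w_{t+1}+3w_t+v_t$.
\end{rem}

\subsection{Data-consistency Sets}\label{sec:sets}
For $s\ge0$, let $\mathcal I_s$ consist of all $\Theta$ with $\|\Theta\|\le R$
for which every record admits a sequence $\tilde x$ satisfying
\[
\|\hat x_t-\tilde x_t\|\le\epsilon,\qquad
\|\tilde x_{t+1}-\Theta\zeta(u_t,p_t,\tilde x_t)\|\le s .
\]
The exact consistency set is $\mathcal I:=\mathcal I_0$. Positive $s$ will account
for convex relaxations. Given $\Theta\in\mathcal I_s$, we always write
$\Delta:=\Theta-\Theta^\ast$, $\rho:=\|\Delta\|\le2R$, and $e:=\tilde x-x$. Then
\begin{equation}\label{eq:error}
(\mathcal Le)_t=\Delta\zeta_t+A_\Delta(p_t)e_t+d_t,\qquad
\|d_t\|\le s,\qquad \|e_t-w_t\|\le\epsilon .
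\end{equation}
In particular $\|e_t\|\le2\epsilon$, and for any sample $\alpha$, sign
$\varsigma$, and $\eta>0$,
\begin{equation}\label{eq:edge}
\varsigma w_\alpha\ge\epsilon-\eta\quad\Longrightarrow\quad
\varsigma e_\alpha\ge-\eta .
\end{equation}
The event on the left has probability between $c\min\{1,\eta\}$ and
$C\min\{1,\eta\}$. Such boundary events are the standard tool in the analysis of
membership sets~\cite{bai,kitamura,li}. We first use them to exclude distant
plants.

\begin{lem}\label{lem:local}
Let Assumptions~\ref{as:noise} and~\ref{as:excite} hold and let $\delta\in(0,1]$.
With probability at least $1-(C/\delta)^{n_\theta}\exp(-cN\delta^{n+1})$, every
$\Theta\in\mathcal I_s$, for every $s\ge0$, satisfies $\rho\le\max\{\delta,Cs\}$.
\end{lem}

\begin{proof}
Condition on the regressors. Let $\eta\in(0,1]$ and take an $\eta$-net of
$\mathbb B(0,R)$ with at most $(C/\eta)^{n_\theta}$ points. Fix a net point
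$\bar\Theta$ and put $\bar\Delta:=\bar\Theta-\Theta^\ast$. The records contain at
least $N/(2\ell)$ disjoint blocks of $\ell$ instants. In each block there are
held-out instants $t,t+1$, a coordinate $k$, and a sign $\varsigma$ with
$\varsigma(\bar\Delta\zeta_t)_k\ge\sigma\|\bar\Delta\|$. With
$\bar A:=A_{\bar\Theta}(p_t)$, consider the event
\[
-\varsigma w_{t+1,k}\ge\epsilon-\eta,\qquad
\varsigma\sgn(\bar A_{kl})\,w_{t,l}\ge\epsilon-\eta\quad(l=1,\ldots,n).
\]
These events are independent across blocks, and each has probability at least
$c\eta^{n+1}$. Suppose one occurs, and let $\Theta\in\mathcal I_s$ be within
$\eta$ of $\bar\Theta$. By~\eqref{eq:error},
$\|e_{t+1}-\bar Ae_t-\bar\Delta\zeta_t\|\le(Z+2\epsilon)\eta+s$. By~\eqref{eq:edge},
$\varsigma(e_{t+1}-\bar Ae_t)_k\le(1+R)\eta$. Hence $\rho\le C_1(\eta+s)$ for some
constant $C_1\ge1$. Take $\eta=\delta/(2C_1)$ and a union bound over the net.
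\end{proof}

\section{The Record-Length Law}\label{sec:law}
Section~\ref{sec:info} defines the information in a record, and
Section~\ref{sec:bounds} shows that it governs the size of $\mathcal I$.
Section~\ref{sec:threshold} derives the exact exponent and the threshold length.

\subsection{Information in a Record}\label{sec:info}
\begin{defn}\label{def:regular}
Let $M\ge1$. A record is \emph{$M$-regular} if there are an index
$m\in\{0,\ldots,n\}$, rates
\[
-\bar\mu\le\mu_1(t)\le\cdots\le\mu_m(t)\le0\le\mu_{m+1}(t)\le\cdots\le\mu_n(t)\le\bar\mu,
\]
and complex matrices $V_t$ with $\|V_t\|,\|V_t^{-1}\|\le M$ such that
$A_tV_t=V_{t+1}\diag(e^{\mu_j(t)})$ and, with
$\Lambda_j(t):=\sum_{t'<t}\mu_j(t')$,
\begin{equation}\label{eq:minor}
\Bigl|\det\bigl[(V_{t_l})_{k_lj}\,e^{\Lambda_j(t_l)}\bigr]_{l,j=1}^n\Bigr|
\ge M^{-1}\exp\sum_{j=1}^n\Lambda_j(t_j)
\end{equation}
for all distinct samples $(t_1,k_1),\ldots,(t_n,k_n)$ with $t_1\le\cdots\le t_n$.
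\end{defn}

The first requirement splits the free responses into ordered modes.
Inequality~\eqref{eq:minor} says that the sensors are in general position, so that
the dominant exponential in the determinant is not cancelled. Regularity depends
only on the matrices $A_t$. For a periodic schedule, the \emph{Floquet exponents}
are the logarithms of the moduli of the eigenvalues of the monodromy matrix,
divided by the period.

\begin{prop}\label{prop:generic}
(i) Fix a periodic schedule. For Lebesgue-almost every $\Theta^\ast$, no Floquet
exponent is zero, and all records of length $T$, at any starting phase, are
$M(T)$-regular with $\log M(T)=o(T)$. The rates are constant and equal to the
Floquet exponents.

(ii) In every dimension there is a nonempty open set of plants whose records are
$M$-regular with one $M$ for all schedules and all lengths.
\end{prop}

The proof is given in Appendix~\ref{app}. Consider now a regular record and
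\emph{nodes} $\tau=(t_0,\ldots,t_n)$ with $0\le t_0\le\cdots\le t_n\le T_i-1$.
Define the profile $\psi=\psi_\tau$ on $[t_0,t_n]$ by
\[
\psi(t_m)=0,\qquad \psi(t+1)-\psi(t)=\mu_j(t)\quad\text{for }t_{j-1}\le t<t_j .
\]
It is nonincreasing before $t_m$ and nondecreasing afterward, so $\psi\ge0$.

\begin{defn}
The \emph{information} of record $i$ at accuracy $r$, and the total information,
are
\begin{equation}\label{eq:info}
\pi_i(r):=\max_\tau\prod_{j=0}^n\min\bigl\{1,\;r\,e^{\psi_\tau(t_j)}\bigr\},
\qquad J(r):=\sum_{i=1}^q\pi_i(r).
\end{equation}
\end{defn}

For example, a scalar plant with $0<|A_t|\le1$ has
$\pi_i(r)=r\min\{1,r/\prod_t|A_t|\}$ for $r\le1$. In general,
\begin{equation}\label{eq:scale}
r^{n+1}\le\pi_i(r)\le r\quad(r\le1),\qquad
\pi_i(r)\le\pi_i(\lambda r)\le\lambda^{n+1}\pi_i(r)\quad(\lambda\ge1).
\end{equation}
Moving $t_0$ to the left or $t_n$ to the right decreases no value $\psi(t_j)$.
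Thus the maximum in~\eqref{eq:info} is attained with $t_0=0$ and $t_n=T_i-1$.

From now on, $\Gamma\ge1$ denotes a quantity of the form $C(MT)^C$, which may
change from line to line. Put $\|e\|_\psi:=\max_te^{-\psi(t)}\|e_t\|$. The next
lemma constructs a relation among $n+1$ samples that eliminates the initial state.

\begin{lem}\label{lem:relation}
Consider an $M$-regular record and nodes $\tau$, and let $h_j:=\psi(t_j)$. Let
$\alpha_0,\ldots,\alpha_n$ be distinct samples in $[t_0,t_n]$, where the instant of
$\alpha_j$ differs from $t_j$ by at most $\ell\ge0$.
\begin{enumerate}
\item[(i)] Every real sequence $e$ on $[t_0,t_n]$ satisfies
$\|e\|_\psi\le\Gamma\bigl(\|\mathcal Le\|_\psi+\max_{j\ne m}e^{-h_j}|e_{\alpha_j}|\bigr)$.
Moreover, $\mathcal Le$ and the values $e_{\alpha_j}$, $j\ne m$, can be prescribed
arbitrarily. These two statements do not involve $\alpha_m$.
\item[(ii)] The restrictions of the real free responses to the $n+1$ samples form
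the kernel of a real functional $a(e)=\sum_ja_je_{\alpha_j}$ with
\[
|a_m|=1,\qquad \Gamma^{-1}\le|a_j|e^{h_j}\le\Gamma,\qquad
|a(e)|\le\Gamma\|\mathcal Le\|_\psi .
\]
\item[(iii)] On the whole record, $\mathcal L$ has a real linear right inverse
whose norm, induced by the supremum norm, is at most $\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\phi_j$ be the function $e^{\Lambda_j-\psi}$ divided by its maximum on
$[t_0,t_n]$. Because the rates are ordered, $\phi_j$ is nondecreasing up to
$t_{j-1}$, equals $1$ on $[t_{j-1},t_j]$, and is nonincreasing afterward. The
increments of $\log\phi_j$ are at most $2\bar\mu$ in modulus.

In the coordinates $z_t=V_t^{-1}e_t$, the equation $\mathcal Le=f$ becomes
$z_{t+1,j}=e^{\mu_j(t)}z_{t,j}+g_{t,j}$, where $g_t=V_{t+1}^{-1}f_t$. Solve the
$j$th equation forward and backward from $z_{t_j,j}=0$. This gives
\[
e^{-\psi(t)}|z_{t,j}|\le\sum_{t'}\frac{\phi_j(t)}{\phi_j(t'+1)}\,
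e^{-\psi(t'+1)}|g_{t',j}|,
\]
where $t'+1$ lies between $t$ and $t_j$. Each ratio is therefore at most $1$.
Taking real parts yields a right inverse $\mathcal G_\psi$ of $\mathcal L$ with
$\|\mathcal G_\psi f\|_\psi\le e^{\bar\mu}M^2T\|f\|_\psi$. Solving the modes
$j\le m$ forward from $0$ and the other modes backward from $T_i-1$ proves~(iii)
in the same way.

The complex free responses are given by
$e^{-\psi(t)}\xi_t=V_t\diag(\phi_j(t))\,v$ with $v\in\mathbb C^n$. Select any $n$
of the samples and sort them by time. The $j$th selected instant is within $\ell$
of $t_{j-1}$ or $t_j$, so $\phi_j\ge e^{-2\bar\mu\ell}$ there. The corresponding
rows of $V_t\diag(\phi_j(t))$ have entries of modulus at most $M$.
By~\eqref{eq:minor}, their determinant has modulus between
$M^{-1}e^{-2n\bar\mu\ell}$ and $n!M^n$. Also, $\psi$ differs from $h_j$ by at most
$\bar\mu\ell$ at the instant of $\alpha_j$. Cramer's rule now proves the
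inequality in~(i) for free responses. Applying it to
$\xi=e-\mathcal G_\psi\mathcal Le$ proves it for all $e$. The linear map from $e$
to the prescribed quantities is square and injective, hence bijective.

It follows that the restricted free responses form a hyperplane of
$\mathbb R^{n+1}$. Its normal $a$ also annihilates the complex free responses.
After each $a_j$ is multiplied by the value of $e^\psi$ at $\alpha_j$, the normal
is thus proportional to the vector of the $n+1$ signed determinants just
estimated. Since $h_m=0$, the normalization $|a_m|=1$ gives the bounds on $a_j$.
Finally, $a(e)=a(\mathcal G_\psi\mathcal Le)$ gives the last bound in~(ii).
\end{proof}

\subsection{Two-Sided Bounds}\label{sec:bounds}
We can now state the central result.

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{as:noise} holds and all records are $M$-regular. Their
lengths, schedules, and rates may differ. There is $\Gamma\le C(MT)^C$ such that
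the following statements hold for every $r\in(0,1]$.
\begin{enumerate}
\item[(i)] With probability at least $1-\Gamma J(r)$,
\begin{equation}\label{eq:inner}
\mathbb B(\Theta^\ast,r)\subseteq\mathcal I .
\end{equation}
\item[(ii)] If Assumption~\ref{as:excite} also holds, then with probability at
least $1-\Gamma e^{-J(r)/\Gamma}$,
\begin{equation}\label{eq:outer}
\mathcal I_s\subseteq\mathbb B(\Theta^\ast,r+\Gamma s)\qquad\text{for all }s\ge0 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $G_0\le\Gamma$ bound the norms of the right inverses $\mathcal G$ in
Lemma~\ref{lem:relation}(iii), and put $\eta:=2G_0(Z+2\epsilon)r$. If
$\eta\ge\epsilon$, then $J(r)\ge r^{n+1}\ge1/\Gamma$ and there is nothing to prove.
Assume $\eta<\epsilon$, so that $G_0r<1/2$. Call a record \emph{slack} if some
free response $\xi$ satisfies
\begin{equation}\label{eq:slack}
|w_\alpha-\xi_\alpha|\le\epsilon-\eta\qquad\text{for all samples }\alpha .
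\end{equation}
For such a record $\|\xi_t\|\le2\epsilon$. If $\|\Delta\|\le r$, the map
$e\mapsto\mathcal G\bigl(\Delta\zeta(u,p,x+\xi+e)\bigr)$ is a contraction with
constant $1/2$, and its fixed point satisfies $\|e_t\|\le\eta$. The sequence
$x+\xi+e$ is then a trajectory of $\Theta^\ast+\Delta$ within $\epsilon$ of
$\hat x$. Hence~\eqref{eq:inner} holds if all records are slack.

Suppose record $i$ is not slack. The free responses form an $n$-dimensional space,
so by Helly's theorem some $n+1$ of the constraints~\eqref{eq:slack} are
incompatible. This is the reference-set argument of Chebyshev
approximation~\cite{cheney}. Order these samples by time, take their instants as
nodes, and apply Lemma~\ref{lem:relation}(ii) with zero offsets. Incompatibility
means that $|a(w)|>(\epsilon-\eta)\sum_j|a_j|$. Therefore
\[
\sum_j|a_j|\bigl(\epsilon-|w_{\alpha_j}|\bigr)<\eta\sum_j|a_j|\le\Gamma r .
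\]
All terms are nonnegative, so $\epsilon-|w_{\alpha_j}|\le\Gamma re^{h_j}$ for each
$j$. For a fixed set of samples, this has probability at most $\Gamma\pi_i(r)$ by
independence. Summing over at most $(nT)^{n+1}$ sets in each record, and over the
records, proves~(i).

(ii) Condition on the regressors. Fix $\eta\in(0,1]$ and a direction $D$ with
$\|D\|=1$. We construct one test for $D$ in each record $i$.

Choose nodes attaining $\pi_i(\eta)$ with $t_0=0$ and $t_n=T_i-1$. For each
$j\ne m$, choose a held-out sample $\alpha_j$ within $\ell$ of $t_j$, using $n$
different coordinates. By Lemma~\ref{lem:relation}(i), there is a sequence $y$ with
\[
(\mathcal Ly)_t=D\zeta_t,\qquad y_{\alpha_j}=0\quad(j\ne m).
\]
Assumption~\ref{as:excite} gives held-out instants $t,t+1$ within $\ell$ of $t_m$
such that $\|y_{t+1}-A_ty_t\|\ge\sigma$. Since $1+\|A_t\|\le R$, one of them
carries a sample $\alpha_m$ with $|y_{\alpha_m}|\ge\sigma/R$. This sample differs
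from the others, at which $y$ vanishes. Take $a$ from
Lemma~\ref{lem:relation}(ii), with its sign chosen so that $a(y)\le-\sigma/R$. The
test is the event
\begin{equation}\label{eq:test}
\sgn(a_j)\,w_{\alpha_j}\ge\epsilon-\eta e^{h_j},\qquad j=0,\ldots,n .
\end{equation}
The construction depends only on the regressors. Thus the tests of different
records are conditionally independent, and the $i$th has probability at least
$c\pi_i(\eta)$. With probability at least $1-e^{-cJ(\eta)}$, one of them occurs.

Suppose~\eqref{eq:test} occurs, and let $\Theta\in\mathcal I_s$. We first bound the
state error in this record. By~\eqref{eq:edge}, $a_je_{\alpha_j}\ge-\Gamma\eta$ for
every $j$. By~\eqref{eq:error} and $\psi\ge0$, we have
$\|\mathcal Le\|_\psi\le C\rho+s$, and hence $|a(e)|\le\Gamma(\rho+s)$. The terms
of $a(e)$ are bounded below and their sum is bounded above, so
$|a_je_{\alpha_j}|\le\Gamma(\rho+s+\eta)$ for every $j$.
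Lemma~\ref{lem:relation} yields
\begin{equation}\label{eq:pin}
\|e\|_\psi\le\Gamma(\rho+s+\eta).
\end{equation}
This makes the bilinear term in~\eqref{eq:error} of second order in the weighted
norm. Indeed, if $\|\Delta-\rho D\|\le\nu\rho$, then
$\|\mathcal L(e-\rho y)\|_\psi\le Z\nu\rho+\rho\|e\|_\psi+s$. Using~\eqref{eq:pin},
$a(e)\ge-\Gamma\eta$, and $\rho\le2R$, we obtain
\[
\frac{\sigma\rho}{R}\le-\rho\,a(y)=a(e-\rho y)-a(e)
\le\Gamma_1(\nu\rho+\rho^2+s+\eta),
\]
where $\Gamma_1\le C(MT)^C$ does not depend on $D$, $\nu$, or $\eta$.

Set $\nu:=\min\{1,\sigma/(2R\Gamma_1)\}$, and let $D$ range over a $\nu$-net of the
unit sphere with at most $(C/\nu)^{n_\theta}\le\Gamma$ points. With probability at
least $1-\Gamma e^{-cJ(\eta)}$, every $\Theta\in\mathcal I_s$, for every $s$, then
satisfies
\begin{equation}\label{eq:quad}
\rho\le\Gamma_2(\rho^2+s+\eta),\qquad 1\le\Gamma_2\le C(MT)^C .
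\end{equation}
Apply Lemma~\ref{lem:local} with $\delta=1/(2\Gamma_2)$. Outside a further event of
probability $\Gamma e^{-N/\Gamma}$, either $\rho\le Cs$, or $\rho\le\delta$ and
\eqref{eq:quad} gives $\rho\le2\Gamma_2(s+\eta)$. Choose $\eta=r/(2\Gamma_2)$.
By~\eqref{eq:scale}, $J(\eta)\ge J(r)/\Gamma$ and $N\ge J(r)$, which proves~(ii).
\end{proof}

\subsection{Exact Exponent and Threshold Length}\label{sec:threshold}
Let $\mu_1\le\cdots\le\mu_m<0<\mu_{m+1}\le\cdots\le\mu_n$ be constant rates. For
$b\ge0$, define
\begin{equation}\label{eq:kappa}
\kappa(b):=\min_{\substack{g_1,\ldots,g_n\ge0\\ g_1+\cdots+g_n\le b}}\
\sum_{j=0}^n\Bigl(1-\sum_{j<l\le m}|\mu_l|g_l-\sum_{m<l\le j}\mu_lg_l\Bigr)_+ ,
\qquad
b^\ast:=\frac1{|\mu_m|}+\frac1{\mu_{m+1}} .
\end{equation}
The first term of $b^\ast$ is omitted if $m=0$, and the second if $m=n$.

\begin{thm}\label{thm:law}
Fix a periodic schedule. For almost every $\Theta^\ast$, the following holds with
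$\kappa$ and $b^\ast$ formed from the Floquet exponents. Let $b\ge0$, $\delta>0$,
and $r\to0$. Consider experiments with records of common length
$T=(b+o(1))\log(1/r)$ that satisfy Assumption~\ref{as:noise} with fixed constants.
\begin{enumerate}
\item[(i)] If $N\le r^{-\kappa(b)+\delta}$, then
$\mathbb B(\Theta^\ast,r)\subseteq\mathcal I$ with probability tending to one.
\item[(ii)] If $N\ge r^{-\kappa(b)-\delta}$ and Assumption~\ref{as:excite} holds
with fixed constants, then $\mathcal I\subseteq\mathbb B(\Theta^\ast,r)$ with
probability tending to one.
\end{enumerate}
The function $\kappa$ is convex, piecewise linear, and nonincreasing. Moreover,
$\kappa(0)=n+1$, and $\kappa(b)=1$ if and only if $b\ge b^\ast$.
\end{thm}

\begin{proof}
Proposition~\ref{prop:generic}(i) gives $\Gamma=r^{-o(1)}$ in
Theorem~\ref{thm:main}. With $g_l=(t_l-t_{l-1})/\log(1/r)$, the $j$th factor
in~\eqref{eq:info} equals $r$ raised to the $j$th summand in~\eqref{eq:kappa}.
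Rounding the nodes to integers changes the exponent by $o(1)$. Hence
$J(r)=(N/T)\,r^{\kappa(b)+o(1)}=Nr^{\kappa(b)+o(1)}$, and (i) and (ii) follow.

The shape of $\kappa$ is that of the value of a linear program as a function of
one resource bound. At $b=0$ all $n+1$ summands equal $1$. The summand $j=m$ always
equals $1$. The others all vanish exactly when $|\mu_m|g_m\ge1$ and
$\mu_{m+1}g_{m+1}\ge1$, wherever these indices exist. This is feasible exactly when
$b\ge b^\ast$.
\end{proof}

For bounded $T$ and $M$, Theorem~\ref{thm:main} shows that order $r^{-(n+1)}$
measurements are necessary and sufficient, with no subpolynomial loss. For very
long records its factor $\Gamma$ is too large to be useful. The next theorem covers
that regime and needs no genericity.

A record has an \emph{exponential dichotomy}~\cite{palmer} with constants
$G,\chi_-,\chi_+>0$ if there are projections $\Pi_t$ such that
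$\Pi_{t+1}A_t=A_t\Pi_t$, the matrix $A_t$ maps $\ker\Pi_t$ bijectively onto
$\ker\Pi_{t+1}$, and the transition matrix $\Phi$ satisfies
\[
\|\Phi(t,t')\Pi_{t'}\|\le Ge^{-\chi_-(t-t')}\ \ (t\ge t'),\qquad
\|\Phi(t,t')(I-\Pi_{t'})\|\le Ge^{-\chi_+(t'-t)}\ \ (t\le t').
\]
Put $b^\ast:=1/\chi_-+1/\chi_+$. Here and below, terms with $\chi_-$ are omitted if
all $\Pi_t=0$, and terms with $\chi_+$ if all $\Pi_t=I$. The latter case includes
every quadratically stable LPV plant under arbitrary schedules. For the generic
plants of Theorem~\ref{thm:law}, one can take $\chi_-=|\mu_m|$ and
$\chi_+=\mu_{m+1}$, so the two definitions of $b^\ast$ agree.

\begin{thm}\label{thm:long}
Suppose Assumption~\ref{as:noise} holds and all records have an exponential
dichotomy with common constants, on which $c$ and $C$ may now depend. Let
$r\in(0,1]$. Then~\eqref{eq:inner} holds with probability at least $1-CrN$. If
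Assumption~\ref{as:excite} also holds, then~\eqref{eq:outer} holds with $\Gamma=C$
with probability at least $1-Ce^{-crN_r}$, where
\[
N_r:=\sum_{i=1}^q\bigl(T_i-b^\ast\log(1/r)-C\bigr)_+ .
\]
\end{thm}

\begin{proof}
Let $\chi$ and $\bar\chi$ be the smaller and the larger rate. Variation of
constants gives
\[
e_t=\Phi(t,0)\Pi_0e_0+\Phi(t,T_i-1)(I-\Pi_{T_i-1})e_{T_i-1}+(\mathcal G\mathcal Le)_t,
\]
where $\mathcal G$ is a right inverse of $\mathcal L$ with
$\|(\mathcal Gf)_t\|\le C\sum_{t'}e^{-\chi|t-t'|}\|f_{t'}\|$. The contraction
argument in the proof of Theorem~\ref{thm:main}(i) thus applies with $G_0=C$. All
records are slack with $\xi=0$ with probability at least $1-CrN$, which proves the
first claim.

For the second, put $\beta(t):=e^{-\chi_-t}+e^{-\chi_+(T_i-1-t)}$. For
$\Theta\in\mathcal I_s$, the formula above and~\eqref{eq:error} give
$\|e_t\|\le C(\beta(t)+\rho+s)$. With $\vartheta:=\chi/(2\bar\chi)$, we have
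$\beta(t')\le2\beta(t')^\vartheta\le2\beta(t)^\vartheta e^{\chi|t-t'|/2}$. Let
$\|D\|=1$, $\|\Delta-\rho D\|\le\nu\rho$, and $y:=\mathcal G(D\zeta)$. A second use
of the formula shows that, whenever $\beta(t)\le2\eta$,
\begin{equation}\label{eq:interior}
\|e_t-\rho y_t\|\le C\bigl(\eta+s+\rho^2+(\nu+\eta^\vartheta)\rho\bigr).
\end{equation}
Take $\eta=c_1r$ with a small constant $c_1$. The instants with $\beta(t)\le2\eta$
contain at least $N_r/\ell$ disjoint blocks of length $\ell$. Each block has a
held-out sample $\alpha$ with $|y_\alpha|\ge\sigma/R$. Conditionally on the
regressors, one of these samples satisfies
$-\sgn(y_\alpha)w_\alpha\ge\epsilon-\eta$ with probability at least
$1-e^{-crN_r}$. At that sample, \eqref{eq:edge} gives
$\sigma\rho/R\le\eta+|e_\alpha-\rho y_\alpha|$. If the constants $\nu$ and $c_1$ are
small enough, \eqref{eq:interior} yields~\eqref{eq:quad} with a constant $\Gamma_2$
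that does not depend on $c_1$. A $\nu$-net of directions and
Lemma~\ref{lem:local} finish the proof as before, with $c_1\le1/(2\Gamma_2)$.
\end{proof}

Thus, for fixed $\delta>0$ and small $r$, order $1/r$ measurements are necessary
and sufficient once all records have length at least
$(1+\delta)b^\ast\log(1/r)$, just as for a single record. By
Theorem~\ref{thm:law}, the constant $b^\ast$ cannot be lowered for almost any
periodically scheduled plant.

\section{Robust Data-Driven Predictive Control}\label{sec:control}
Section~\ref{sec:objective} translates the law into a statement about control
objectives. Sections~\ref{sec:lp} and~\ref{sec:mpc} compute a matching enclosure
and use it in a tube-based controller.

\subsection{Informativity for a Control Objective}\label{sec:objective}
Fix any class of controllers and any objective. Following~\cite{informativity},
call the data \emph{informative} if one controller meets the objective for all
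plants in $\mathcal I$. The \emph{margin} $r_\ast$ of the objective is the supremum
of the radii $r$ for which one controller meets it on all of
$\mathbb B(\Theta^\ast,r)$.

\begin{cor}\label{cor:objective}
Let Assumption~\ref{as:noise} hold, let all records be $M$-regular, and let
$0<r_\ast\le1/2$. With probability at least $1-\Gamma J(r_\ast)$, the data are not
informative. If Assumption~\ref{as:excite} also holds, they are informative with
probability at least $1-\Gamma e^{-J(r_\ast)/\Gamma}$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) with $r=2r_\ast$ and (ii) with $r=r_\ast/2$, and
use~\eqref{eq:scale}.
\end{proof}

Let the constraints $\mathcal X$ and $\mathcal U$ be compact convex polytopes with
the origin in their interiors, and let $Z_c$ be the maximum of $\|\zeta\|$ on
$\mathcal U\times\mathbb P\times\mathcal X$. Tube tightening needs a predictor whose
one-step mismatch on this set is at most some $\delta$. Since
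$\{\Delta\zeta:\|\Delta\|\le r\}=\mathbb B(0,r\|\zeta\|)$, this objective has margin
exactly $\delta/Z_c$. The lower bound therefore applies to every predictor with
such a certificate, including those built from Hankel matrices.

\subsection{Offline Enclosure}\label{sec:lp}
We enclose $\mathcal I$ by successive linear relaxations, an approach used for other
nonconvex parameter sets in~\cite{casini} and, in a one-step form,
in~\cite{source}. Let $\mathcal P(\bar\Theta,\delta)$ be the polytope of all
$\Theta\in\mathbb B(0,R)\cap\mathbb B(\bar\Theta,\delta)$ for which each record admits
$v_t\in\mathcal W$ with
\[
\|\hat x_{t+1}-v_{t+1}-\Theta\zeta(u_t,p_t,\hat x_t)+A_{\bar\Theta}(p_t)v_t\|
\le\epsilon\delta .
\]
Fix an integer $Q\ge1$ and start from $(\Theta_0,\rho_0)=(0,R)$. At step $j$, cover
$\mathbb B(\Theta_j,\rho_j)$ by a grid of at most $(Qn_\zeta)^{n_\theta}$ balls
$\mathbb B(\bar\Theta,\rho_j/Q)$. Compute the entrywise bounding box of the union of
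the polytopes $\mathcal P(\bar\Theta,\rho_j/Q)$, using $2n_\theta$ linear programs
for each. Let $\Theta_{j+1}$ be its center and $\rho_{j+1}$ the norm of its matrix
of half-widths.

\begin{prop}\label{prop:lp}
For every admissible noise sequence and every $j$,
$\mathcal I\subseteq\mathbb B(\Theta_j,\rho_j)$. If~\eqref{eq:outer} holds and
$Q\ge4n_\zeta\Gamma\epsilon$, then $\rho_j\le2n_\zeta r+2^{-j}R$.
\end{prop}

\begin{proof}
For $\tilde x=\hat x-v$, the residual above differs from
$\tilde x_{t+1}-\Theta\zeta(u_t,p_t,\tilde x_t)$ by at most $\epsilon\delta$. Thus
$\mathcal I\cap\mathbb B(\bar\Theta,\delta)\subseteq\mathcal P(\bar\Theta,\delta)
\subseteq\mathcal I_{2\epsilon\delta}$. The left inclusion proves the first claim by
induction. The right inclusion and~\eqref{eq:outer} give
$\rho_{j+1}\le n_\zeta(r+2\Gamma\epsilon\rho_j/Q)\le n_\zeta r+\rho_j/2$.
\end{proof}

A radius $O(r)$ is therefore reached with $r^{-o(1)}$ linear programs of size $O(N)$
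in the setting of Theorem~\ref{thm:law}(ii), and with $O(\log(1/r))$ of them in that
of Theorem~\ref{thm:long}. These counts are for fixed dimensions and grow
exponentially with $n_\theta$.

\subsection{Constraint Tightening and Recursive Feasibility}\label{sec:mpc}
We use the tube scheme of~\cite{mayne}, with the center of the enclosure as nominal
model and an exact scheduling preview as in~\cite{source}. Fix a horizon $L\ge2$ and
weights $Q_x,Q_u\succ0$. A \emph{design} for $(\bar\Theta,\bar\rho)$ consists of a gain
$K$, a matrix $P_L\succ0$, and compact convex polytopes
$\mathcal E,\mathcal Z_{\mathrm f}$ such that, for all $p\in\mathbb P$ and
$A_K:=A_{\bar\Theta}(p)+B_{\bar\Theta}(p)K$,
\begin{subequations}
\begin{gather}
A_K\mathcal E\oplus\mathcal W\oplus A_{\bar\Theta}(p)\mathcal W
\oplus\mathbb B(0,\bar\rho Z_c)\subseteq\mathcal E,\label{eq:rpi}\\
A_K\mathcal Z_{\mathrm f}\subseteq\operatorname{int}\mathcal Z_{\mathrm f},\qquad
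A_K^\top P_LA_K-P_L+Q_x+K^\top Q_uK\prec0,\label{eq:strict}\\
\mathcal Z_{\mathrm f}\subseteq\mathcal Z:=\mathcal X\ominus(\mathcal E\oplus\mathcal W),
\qquad K\mathcal Z_{\mathrm f}\subseteq\hat{\mathcal U}:=\mathcal U\ominus K\mathcal E,
\label{eq:tight}
\end{gather}
\end{subequations}
and the origin is interior to $\mathcal E$, $\mathcal Z_{\mathrm f}$, and
$\hat{\mathcal U}$. At time $k$, the controller solves the quadratic program
\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_{z,v}\quad&\sum_{l=0}^{L-2}\bigl(z_l^\top Q_xz_l+v_l^\top Q_uv_l\bigr)
+z_{L-1}^\top P_Lz_{L-1}\\
\text{s.t.}\quad&\hat x_k-z_0\in\mathcal E,\qquad z_{L-1}\in\mathcal Z_{\mathrm f},\\
&z_{l+1}=\bar\Theta\zeta(v_l,p_{k+l},z_l),\quad z_l\in\mathcal Z,\quad
v_l\in\hat{\mathcal U}\quad(0\le l\le L-2),
\end{aligned}
\end{equation}
and applies $u_k=v_0+K(\hat x_k-z_0)$.

\begin{prop}\label{prop:mpc}
Let $\|\bar\Theta-\Theta^\ast\|\le\bar\rho$.
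\begin{enumerate}
\item[(i)] For any design for $(\bar\Theta,\bar\rho)$ and any admissible online noise,
initial feasibility of~\eqref{eq:ocp} implies feasibility at all times,
$x_k\in\mathcal X$, $u_k\in\mathcal U$, and convergence of $x_k$ to the set
$\mathcal E\oplus\mathcal W$.
\item[(ii)] Fix a design $(K,P_L,\mathcal E,\mathcal Z_{\mathrm f})$ for
$(\Theta^\ast,0)$. There are $C_1,C_2,C_3$, depending on this model-based problem,
such that for all small $\bar\rho$ the tuple
$(K,P_L,(1+C_1\bar\rho)\mathcal E,(1-C_2\bar\rho)\mathcal Z_{\mathrm f})$ is a design
for $(\bar\Theta,\bar\rho)$. For every preview, its feasible set contains
$1-C_3\bar\rho$ times the model-based feasible set.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Feasibility and~\eqref{eq:tight} give $x_k\in\mathcal X$ and $u_k\in\mathcal U$.
Hence, by~\eqref{eq:rpi},
\[
\hat x_{k+1}-z_1=A_K(\hat x_k-z_0)+w_{k+1}-A_{\bar\Theta}(p_k)w_k
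+(\Theta^\ast-\bar\Theta)\zeta(u_k,p_k,x_k)\in\mathcal E .
\]
The shifted solution, extended by the input $Kz_{L-1}$, is thus feasible at time
$k+1$. By~\eqref{eq:strict}, the optimal cost falls by at least $z_0^\top Q_xz_0$.
Therefore the optimal $z_0$ tends to zero, while
$x_k\in z_0+(\mathcal E\oplus\mathcal W)$.

(ii) The strict conditions~\eqref{eq:strict} persist for small $\bar\rho$. Multiplying
the model-based inclusion~\eqref{eq:rpi} by $1+C_1\bar\rho\le2$ leaves a spare summand
$C_1\bar\rho\mathcal W$, which absorbs all $O(\bar\rho)$ changes if $C_1$ is large.
The model-based tightened sets contain a ball about the origin. The new tightened
sets therefore contain their multiples by $1-C_2\bar\rho$ for large $C_2$, which
gives~\eqref{eq:tight}. Finally, scale a model-based feasible solution and its
measured state by $1-C_3\bar\rho$, and apply the scaled inputs to $\bar\Theta$ from the
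scaled initial state. The predicted states move by $O(\bar\rho)$, uniformly in $C_3$
and in the preview. For large $C_3$ all constraints hold.
\end{proof}

Together, Propositions~\ref{prop:lp} and~\ref{prop:mpc} give closed-loop guarantees
that do not depend on the noise distribution. When~\eqref{eq:outer} holds with small
$r$, the relative loss in tube size and feasible set is $O(r)$.

\section{Example}\label{sec:example}
The inverted oscillator of~\cite{source} has box-bounded noise and
\[
A(p)=\begin{bmatrix}1&0.05\\0.05(1+0.35p)&0.96\end{bmatrix},\qquad |p|\le1 .
\]
We verify that it is regular under every schedule. The matrix acts on slopes
$y=x_2/x_1$ by the increasing map
$y\mapsto\bigl(0.05(1+0.35p)+0.96y\bigr)/(1+0.05y)$. Evaluation at the endpoints shows
that this map sends $[0.4,1]$ into itself and that its inverse sends $[-2,-1]$ into
itself. Each record thus has slope orbits $y_t^-\in[-2,-1]$ and $y_t^+\in[0.4,1]$. Set
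\[
V_t=\begin{bmatrix}1&1\\y_t^-&y_t^+\end{bmatrix},\qquad
e^{\mu_1(t)}=1+0.05y_t^-\in[0.9,0.95],\qquad
e^{\mu_2(t)}=1+0.05y_t^+\in[1.02,1.05].
\]
Divide the determinant in~\eqref{eq:minor} by $e^{\Lambda_1(t_1)+\Lambda_2(t_2)}$. Its
modulus is then at least $0.4-2(0.95/1.02)^{t_2-t_1}$, which exceeds $0.2$ for
$t_2-t_1\ge40$. For $t_1=t_2$ it equals $\det V_{t_1}\ge1.4$. For the remaining gaps it
equals $\det V_{t_1}$ times an entry of $\Phi(t_2,t_1)$, up to a factor bounded above and
below. These entries are bounded away from zero because all entries of $A(p)$ are at
least $0.0325$. Hence one $M$ serves all schedules and lengths.

For the five-periodic schedule in~\cite{source}, the reported spectral radius
$1.181108$ of the monodromy matrix gives $\mu_2\approx0.0333$. The mean of
$\log\det A(p_t)$ is approximately $-0.0434$, so $\mu_1\approx-0.0767$. Choosing periodic
slope orbits gives $\Lambda_j(t)=\mu_jt+O(1)$. The conclusions of
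Theorem~\ref{thm:law} therefore hold for this particular plant, with
\[
\kappa(b)\approx\max\{3-0.0767\,b,\ \ 2.434-0.0333\,b,\ \ 1\},\qquad b^\ast\approx43.1 .
\]
With records of length ten, as used in~\cite{source}, any method needs order
$\delta^{-3}$ measurements to certify a one-step mismatch $\delta$ under
Assumption~\ref{as:noise}. Under Assumption~\ref{as:excite} as well, the exponent falls to
$2$ at length about $13\log(1/\delta)$, and order $\delta^{-1}$ measurements suffice at
length $44\log(1/\delta)$. These statements are asymptotic as $\delta\to0$; we have not
evaluated the multiplicative constants.

\section{Conclusion}\label{sec:conclusion}
Short and long records are interchangeable for exact data, but they have different
sample complexities for worst-case guarantees under bounded measurement noise. For
regular records, an explicit sum over the records determines the size of the
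consistency set. For almost every periodically scheduled plant, it yields an exact
exponent and a sharp logarithmic threshold length. Below that length, part of the
conservatism of a robust data-driven controller cannot be removed by any change of
method.

The results concern box-bounded noise, exact inputs and schedules, and plants without
process noise. The upper bounds need a tight noise bound and held-out excitation. The
lower bounds do not restrict statistical confidence sets, which may exclude consistent
plants. Sparse plants can violate regularity and obey other exponents. Their
classification, and the treatment of general aperiodic schedules, remain open.

\appendix
\section{Genericity of regular records}\label{app}
Complex conjugate multipliers have equal moduli, so the determinant
in~\eqref{eq:minor} can have several dominant terms that nearly cancel. We first bound
it at complex plants whose multipliers have distinct moduli, and then transfer the bound
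to almost every real plant. Let $B_\varrho$ be the closed Euclidean ball of radius
$\varrho$ in $\mathbb C^d$. The transfer uses the following standard property of analytic
families; cf.~\cite{roytwarf,brudnyi}.

\begin{lem}\label{lem:family}
Let $\mathcal K$ be a compact semialgebraic subset of a complex Euclidean space, and let
$f$ be holomorphic near $B_2\times\mathcal K$. Put
$f_\varrho(\gamma):=\max_{v\in B_\varrho}|f(v,\gamma)|$. There are $C,c>0$ such that, for
all $\gamma\in\mathcal K$ and $\eta>0$,
\[
f_2(\gamma)\le Cf_1(\gamma),\qquad
\operatorname{vol}\{v\in B_{1/2}\cap\mathbb R^d:|f(v,\gamma)|<\eta f_1(\gamma)\}
\le C\eta^c .
\]
\end{lem}

\begin{proof}
The set $\{(\gamma,\delta)\in\mathcal K\times(0,1]:f_1(\gamma)<\delta f_2(\gamma)\}$ is
subanalytic. If the first bound fails, the curve selection lemma~\cite{bierstone} gives an
analytic arc $(\gamma(z),\delta(z))$ that lies in this set for small $z>0$ and has
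$\delta(0)=0$. Along it, $f(v,\gamma(z))=z^k(g(v)+O(z))$ uniformly on $B_2$, with $g$
holomorphic and not identically zero. Then $f_1/f_2$ tends to
$\max_{B_1}|g|/\max_{B_2}|g|>0$, a contradiction.

Assume $f_1(\gamma)>0$. By the first bound, Montel's theorem, and the identity theorem, the
maximum of $|f(\cdot,\gamma)|$ on the real ball $B:=B_{1/2}\cap\mathbb R^d$ is at least
$cf_1(\gamma)$. Brudnyi's Remez inequality~\cite{brudnyi} states that, if $g$ is holomorphic
near $B_2$ and $\max_{B_2}|g|\le C\max_{B_1}|g|$, then
$\max_B|g|\le(C'\operatorname{vol}B/\operatorname{vol}E)^{C'}\sup_E|g|$ for every
$E\subseteq B$ of positive measure, with $C'$ depending only on $C$ and $d$. Taking for $E$
the sublevel set proves the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
(i) There are finitely many phases, so it suffices to treat one. Let
$\mathbf A\in\mathbb C^d$, $d=(n_p+1)n^2$, collect the coefficients of $A(p)$. Scaling
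$\mathbf A$ shifts all finite exponents equally, so for almost every real plant none is
zero. Let $\Omega\subset\mathbb C^d$ be the set on which the monodromy matrix is invertible
with simple spectrum. It contains the generic time-invariant plants. It is the complement of
an algebraic hypersurface, hence connected, and it contains almost every real point.

Locally on $\Omega$, the Floquet decomposition provides holomorphic functions $\omega_j$ and
invertible holomorphic matrices $U_t$, periodic in $t$, with
$A_tU_t=U_{t+1}\diag(e^{\omega_j})$. Let $X$ be the matrix with rows indexed by samples
$(t,k)$ and entries $(U_t)_{kj}e^{\omega_jt}$. For a set $S$ of $n$ samples with instants
$t_1\le\cdots\le t_n$, let $F_S$ be the corresponding minor of $X$, and put
\[
E_S:=\max_\varpi\exp\sum_jt_{\varpi(j)}\operatorname{Re}\omega_j ,
\]
where $\varpi$ ranges over permutations. The maximum pairs increasing instants with
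increasing exponents.

\emph{Step 1: a dense set of complex plants.} No square minor of $X$, of any order, vanishes
on an open set. Otherwise, analytic continuation in $\Omega$ would make it vanish near a
time-invariant plant, for some labeling of the eigenvectors. For time-invariant plants the
entries are $v_{kj}\lambda_j^t$, where the eigenvalues $\lambda_j$ and the eigenvector
directions vary freely. Distinct terms of a minor are then distinct monomials, so the minor is
not identically zero. The same continuation shows that no difference $\omega_j-\omega_l$,
$j\ne l$, is constant. By Baire's theorem, the points at which all minors are nonzero and all
$\operatorname{Re}\omega_j$ are distinct form a dense set. Call these points \emph{good}.

At a good point, $\inf_S|F_S|/E_S>0$. To see this, take any sequence of sets $S$. Pass to a
subsequence on which the coordinates and phases of the samples are constant and each gap
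$t_{l+1}-t_l$ is constant or diverges. The diverging gaps split the samples into clusters.
Order the columns by $\operatorname{Re}\omega_j$ and split them into blocks of the same sizes.
Permutations that do not preserve the blocks contribute $o(E_S)$. The others sum to the product
of the block minors. The modulus of this product, divided by $E_S$, is a positive constant,
since shifting a cluster by a multiple of the period does not change it.

\emph{Step 2: propagation.} Let $\mathcal O\subset\Omega$ be a small closed complex ball about a
real point. Constants may now depend on $\mathcal O$. Let $T$ be large and let $S$ have instants
below $T$. For $\mathbf A\in\mathcal O$ and $h=1/T$,
\[
\frac{F_S(\mathbf A+hv)}{E_S(\mathbf A)}
=\sum_\varpi\gamma_\varpi\,c_\varpi(\mathbf A+hv)
\exp\sum_j\theta_{\varpi(j)}\frac{\omega_j(\mathbf A+hv)-\omega_j(\mathbf A)}{h},
\]
where $|\gamma_\varpi|\le1$, $\theta_l=t_l/T\in[0,1]$, and each $c_\varpi$ is a signed product of
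entries of the $U_t$. By periodicity, there are only finitely many possible families
$(c_\varpi)$. The difference quotients are holomorphic at $h=0$. Lemma~\ref{lem:family} therefore
applies with the parameters $(\mathbf A,h,\theta,\gamma)$, and its constants do not depend on $S$
or $T$.

Let $H_S(\mathbf A)$ be the maximum of $|F_S|$ on $\mathbf A+B_{1/T}$. The first bound of the lemma
gives $H_S(\mathbf A')\le CH_S(\mathbf A)$ for points of $\mathcal O$ at distance at most $1/T$.
Also, $\log E_S$ is $CT$-Lipschitz. Given $\delta>0$, choose a finite $\delta$-net of good points in
$\mathcal O$. Joining any point to this net in at most $\delta T+1$ steps and using Step~1, we obtain
\[
H_S(\mathbf A)\ge c_\delta e^{-C\delta T}E_S(\mathbf A),\qquad \mathbf A\in\mathcal O,
\]
with $C$ independent of $\delta$.

\emph{Step 3: real plants.} Cover $\mathcal O\cap\mathbb R^d$ by $O(T^d)$ real balls of radius
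$1/(2T)$ with centers in this set. On each ball, $E_S$ varies by a bounded factor. The second bound of
Lemma~\ref{lem:family}, with $\eta=e^{-\delta T}$, gives
\[
\operatorname{vol}\bigl\{\mathbf A\in\mathcal O\cap\mathbb R^d:
|F_S|<c'_\delta e^{-(C+1)\delta T}E_S\bigr\}\le C'e^{-c\delta T}.
\]
There are at most $(nT)^n$ sets $S$, so these measures are summable over $S$ and $T$. Apply the
Borel--Cantelli lemma for a sequence $\delta\to0$. For almost every real point of $\mathcal O$, all
$F_S$ are nonzero and $\min_S|F_S|/E_S\ge e^{-o(T)}$. Countably many balls $\mathcal O$ cover the real
points of $\Omega$. Definition~\ref{def:regular} then holds with $\mu_j=\operatorname{Re}\omega_j$ and
$V_t=U_t\diag(e^{\mathrm it\operatorname{Im}\omega_j})$, after the columns are ordered.

(ii) Choose a real matrix $A^0=V\diag(\lambda_j)V^{-1}$ with distinct positive eigenvalues different
from $1$, such that no square minor of $[V_{kj}\lambda_j^t]$ vanishes. This excludes only countably many
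proper algebraic sets. Extend the sequence $A_t$ of a record by $A^0$ to all $t\in\mathbb Z$. We solve
$A_tV_t=V_{t+1}\diag(\lambda_j(t))$ with $V_t=V(I+Y_t)$, where $Y_t$ has zero diagonal. At $A_t\equiv A^0$,
the off-diagonal part of the linearization is $\lambda_j(Y_t)_{jl}-\lambda_l(Y_{t+1})_{jl}$, which is
invertible on $\ell_\infty(\mathbb Z)$ because $\lambda_j\ne\lambda_l$. The diagonal part determines the
variations of the $\lambda_j(t)$. The implicit function theorem gives solutions that tend uniformly to
$(V,\lambda)$ as $\sup_t\|A_t-A^0\|\to0$.

If no neighborhood of $A^0$ admitted a common $M$, there would be perturbations tending to zero and sets
$S$ whose normalized determinants tend to zero. By the cluster argument of Step~1, a subsequence of these
determinants converges in modulus to a positive product of normalized minors of $[V_{kj}\lambda_j^t]$.
This is a contradiction. Hence all plants with $\max_{p\in\mathbb P}\|A(p)-A^0\|$ small enough have the
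required property.
\end{proof}

\end{document}
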